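\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}
\title{Exponential Fragility of Optimal Prices for Bandwagon Goods\\ on Homogeneous Networks with Strong Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the appeal of a good grows with the number of its buyers, the loss of one customer may entail the loss of others. Gordon, Nadal, Phan and Semeshenko observed, in a fully connected model related to the Random Field Ising Model, that a monopolist's best price lies near the price at which the demand collapses. We ask how strong this fragility can be. We measure it by two multipliers: the number of customers lost per customer directly hit by a small price rise, and by a small random attrition. In the fully connected market both tend to $2$ at strong coupling. We prove that on {\it every} infinite connected vertex-transitive network their product at the optimal price is at least exponential in the coupling per link, $k$. This holds for large $k$, when the customers select the largest equilibrium and the willingness to pay has a positive log-concave density, with a mean at most a quarter of the total coupling in absolute value. For the logistic distribution, of parameter $\beta$, our main inequality is asymptotically an equality on the chain. For the same distribution, on Bethe lattices of degree at least $4$, the distance from the optimal price to the collapse is of order $\sqrt{k}\,e^{-\beta k/2}$, whereas in the fully connected market it has a positive limit.
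\end{abstract}

\section{Introduction}
\label{sec:intro}

In many social systems a small disturbance is enlarged by imitation. A few absentees may empty a seminar \cite{Schelling}, and a few more participants may turn a gathering into a riot \cite{Granovetter}. Economists call the ratio of the total effect to the direct one a {\it social multiplier} \cite{GSS}. Physicists know it as a mean avalanche size, notably in the Random Field Ising Model (RFIM) at zero temperature \cite{Sethna}. Large multipliers usually require parameters close to an instability, so one may ask what would bring a system there.

One answer is optimization \cite{CarlsonDoyle,Bouchaud}. Producers who adjust their offer may drift to a percolation threshold \cite{Solomon}, and firms that choose the strength of their supply relationships may put an economy at a discontinuity of its output \cite{EGL}. For bandwagon goods, Gordon, Nadal, Phan and Semeshenko \cite{GNPS}, building on \cite{NPGV}, analyzed a monopolist whose customers form a mean field RFIM. They found what they named the {\it curse of coordination}: over a wide range of parameters the best price relies on the customers choosing the high demand equilibrium, and it lies slightly below the price at which this equilibrium disappears. They inferred that a small change in the population may ruin the seller. The closeness of the two prices is shown there on examples, and no rate is given.

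Much is known about each side of this problem when the customers only see their neighbours on a network. The hysteresis loop of the RFIM, which is the demand curve, has been computed on the Bethe lattice \cite{DSS}. On Euclidean lattices it is tied to bootstrap percolation \cite{SDS,DYZ}, and no formula is available. The equilibria on networks where each link has a small weight are described in \cite{Peski}. Pricing on networks has been studied for divisible goods \cite{CBO} and for word of mouth on random graphs \cite{Campbell}. We know of no earlier lower bound on the multipliers at the price which the seller actually chooses.

Here we determine how far the fragility found in \cite{GNPS} can be strengthened. In the original model it is mild. A short computation shows that at strong coupling the multipliers tend to $2$ and that, for the logistic distribution, the distance to the collapse does not vanish.

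Our main result is that networks with strong ties behave quite differently. For a log-concave willingness to pay, with customers in the largest equilibrium, we bound from below the product of the price multiplier and the attrition multiplier. The bound is exponential in the coupling per link, and it holds on every infinite connected vertex-transitive network, at every local maximum of the profit whose price exceeds a constant times the degree. It covers in particular the lattices $\mathbb{Z}^d$, although we know neither their demand curves nor their optimal prices. Two examples with the logistic distribution show that the bound cannot be improved. The chain attains its leading constant. On Bethe lattices of degree at least $4$ both multipliers diverge, their product attains its exponential rate, and the optimal price is exponentially close to a complete collapse.

The proof combines the seller's optimality condition with a differential inequality for threshold cascades, modelled on that of Aizenman and Barsky for percolation \cite{AB}. We derive it from the decision tree inequality of O'Donnell, Saks, Schramm and Servedio \cite{OSSS}. This method was introduced for phase transitions in \cite{DRT} and applied to bootstrap percolation in \cite{Hartarsky}. Our algorithm, which explores from a sparse set of seeds, follows Hutchcroft \cite{Hutchcroft}.

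Section \ref{sec:customers} describes the customers, defines the multipliers and treats the fully connected market. Section \ref{sec:supply} gives the lower bounds, and Section \ref{sec:examples} the two examples. We discuss their meaning in Section \ref{sec:discussion} and conclude in Section \ref{sec:conclusion}. The longer proofs are in the Appendices.

\section{Customers on a network}
\label{sec:customers}

\subsection{The Demand}
\label{sec:demand}
By a {\it homogeneous network} we mean an infinite, connected, vertex-transitive simple graph, with vertex set $V$ and finite degree $z\ge2$. Each vertex is a customer, and $o$ is a fixed one. As in \cite{GNPS}, prices and willingness to pay are counted net of the unit cost, in units of the standard deviation of the idiosyncratic willingness to pay (IWP). At price $p$, customer $i$ buys if and only if the surplus
\begin{equation}
S_i=h+x_i+k\,n_i-p,\qquad k\equiv j/z,
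\label{eq:surplus}
\end{equation}
is nonnegative. Here $n_i$ is the number of neighbours of $i$ who buy, $h$ is the mean IWP, $j>0$ is the total social coupling, and $k$ is the coupling per link.

The $x_i$ are independent, with a density $f$ of zero mean and unit variance and a cumulative function $F$. {\it Throughout the paper $f$ is log-concave and positive on the real axis.} Then $f$ is continuous and unimodal, its tails decay at least exponentially, and $F$ and $1-F$ are log-concave \cite{BB}. The constant
\begin{equation}
\kappa\equiv\inf_x\frac{f(x)}{F(x)\,(1-F(x))}
\label{eq:kappa}
\end{equation}
is positive, since $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. The reference example is the logistic distribution, $F(x)=(1+e^{-\beta x})^{-1}$ with $\beta=\pi/\sqrt3$, for which $f=\beta F(1-F)$ and $\kappa=\beta$.

It is convenient to follow the customers who refuse the good. Put
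\begin{equation}
w\equiv p-h-j,\qquad a_m\equiv F(w+mk),\qquad f_m\equiv f(w+mk).
\end{equation}
Customer $i$ refuses when at least $T_i\equiv\min\{m\ge0: x_i<w+mk\}$ neighbours refuse, and $\PP(T_i\le m)=a_m$. We call $i$ a {\it seed} if $T_i=0$. Starting from the seeds and applying this rule round after round gives a set $R$, the smallest set closed under the rule. Its complement is the largest Nash equilibrium. We assume, in the seller's favour, that the customers coordinate on it. The demand is thus
\begin{equation}
\eta(p)=1-\theta(p),\qquad \theta(p)\equiv\PP(o\in R),
\end{equation}
and $a_0\le\theta\le a_z<1$.

Let $R^{i,-}$ and $R^{i,+}$ be the sets obtained on replacing $T_i$ by $\infty$ and by $0$, and let $m_i$ be the number of neighbours of $i$ in $R^{i,-}$. These do not depend on $T_i$, and $R^{i,-}\subset R\subset R^{i,+}$. If $T_i>m_i$ the set $R^{i,-}$ is already closed. Otherwise $i\in R$. Hence
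\begin{equation}
R=R^{i,-}\ \mbox{ if } T_i>m_i,\qquad R=R^{i,+}\ \mbox{ if } T_i\le m_i.
\label{eq:cavity}
\end{equation}
With $\nu_m\equiv\PP(m_o=m)$, it follows that at equilibrium
\begin{equation}
\theta=\sum_{m=0}^z\nu_ma_m,\qquad
\tau\equiv\lim_{s\downarrow0}\frac{\PP(0\le S_o<s)}{s}=\sum_{m=0}^z\nu_mf_m .
\label{eq:tau}
\end{equation}
The quantity $\tau$ is the density of marginal customers.

\subsection{Two social multipliers}
We consider two small shocks. The first is a rise of the price by $s$, or equivalently a fall of $h$. It directly removes the buyers whose surplus is less than $s$. The second is attrition: each customer is independently withdrawn, that is made a seed, with probability $t$. We write $\eta(p,t)=1-\theta(p,t)$ for the resulting demand. The {\it price multiplier} and the {\it attrition multiplier} compare total losses with direct ones:
\begin{equation}
M_p\equiv\liminf_{s\downarrow0}\frac{\eta(p)-\eta(p+s)}{\tau s},\qquad
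M_a\equiv\liminf_{t\downarrow0}\frac{\eta(p)-\eta(p,t)}{\eta(p)\,t}.
\label{eq:mult}
\end{equation}
Both lie in $[1,\infty]$, and both equal $1$ without social influence. In the language of the RFIM they are mean avalanche sizes, for avalanches started by the field and by a randomly chosen buyer respectively.

\subsection{The fully connected market}
In the model of \cite{GNPS} the social term in (\ref{eq:surplus}) is $j\eta$, and the demand under coordination is the largest root of
\begin{equation}
\eta=(1-t)\,[1-F(p-h-j\eta)].
\label{eq:mf}
\end{equation}
The multipliers are defined by (\ref{eq:mult}) with $\tau=f(p-h-j\eta)$. At $t=0$ the inverse demand is $p^d(\eta)=h+j\eta-\Gamma(\eta)$, where $\Gamma(\eta)\equiv-F^{-1}(1-\eta)$. For large $j$ the high demand branch ends at the price $p_U=p^d(\eta_U)$, where $\eta_U$ is the larger root of $\Gamma'=j$.

\begin{proposition}
\label{prop:mf}
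In the fully connected market, at a price $p^*$ maximizing the profit $p\,\eta(p)$, one has $M_p=M_a=1+j\eta(p^*)/p^*$. As $j\to\infty$ with $h$ fixed, both multipliers tend to $2$, and for the logistic distribution
\begin{equation}
p_U-p^*\to\frac{\ln2-1/2}{\beta}\approx0.106 .
\label{eq:mfgap}
\end{equation}
\end{proposition}

\begin{proof}
The optimal demand $\eta^*$ maximizes $\eta\,p^d(\eta)$, so $p^*=\eta^*[\Gamma'(\eta^*)-j]>0$. Since $\tau=1/\Gamma'(\eta^*)$, this root of (\ref{eq:mf}) is simple, and differentiation gives $M_p=M_a=1/(1-j\tau)=1+j\eta^*/p^*$. The profit is $h\eta+j\eta^2-\eta\Gamma(\eta)$, and $-\eta\Gamma(\eta)$ is bounded above. Therefore $\eta^*\to1$ and $p^*/j\to1$.

For the logistic, $\beta\Gamma=\ln[\eta/(1-\eta)]$. From $\Gamma'(\eta_U)=j$ and $\Gamma'(\eta^*)\sim2j$ we get $1-\eta_U\sim1/(\beta j)$ and $1-\eta^*\sim1/(2\beta j)$. Substitution in $p^d$ gives (\ref{eq:mfgap}).
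\end{proof}

At strong coupling, then, each lost customer takes along just one more on average.

\section{The Supply: Lower Bounds on the Multipliers}
\label{sec:supply}

\subsection{The optimization problem}
We return to networks. The monopolist knows the network and the parameters, but not the $x_i$, and maximizes $\Pi(p)=p\,\eta(p)$ over $p>0$. A maximizer $p^*$ always exists (Section \ref{app:price}). Our first bound holds at all local maxima with a high enough price, so it also concerns a seller who proceeds by t\^atonnement. It assumes no smoothness of the demand.

\begin{theorem}
\label{th:main}
On any homogeneous network, for any $h$ and $j>0$, let $p>(z+1)/\kappa$ be a local maximum of the profit. Then
\begin{equation}
M_p\,M_a\ \ge\ \Bigl(1-\frac{z+1}{\kappa p}\Bigr)\frac{1}{p\,\psi},
\qquad \psi\equiv\frac{f_0\,(1-a_1)+2a_0f_1}{1+a_1}.
\label{eq:main}
\end{equation}
At every price $\psi\le Ce^{-ck}$, where $C,c>0$ depend only on $f$. For the Gaussian distribution $\psi\le3(2\pi)^{-1/2}e^{-k^2/4}$. For the logistic distribution $\psi\le\frac32\beta e^{-\beta k}$, so that
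\begin{equation}
M_p\,M_a\ \ge\ \frac23\Bigl(1-\frac{z+1}{\beta p}\Bigr)\frac{e^{\beta k}}{\beta p}.
\label{eq:logistic}
\end{equation}
\end{theorem}

At the global maximum the price and the degree can both be eliminated from the bound. Recall that a network is {\it unimodular} if it obeys the mass transport principle: $\sum_i\phi(o,i)=\sum_i\phi(i,o)$ for every $\phi\ge0$ invariant under automorphisms. Euclidean lattices, regular trees and all Cayley graphs are unimodular \cite[Chapter 8]{LP}.

\begin{theorem}
\label{th:uniform}
There are constants $k_0,\gamma>0$, depending only on $f$, such that the following holds on every homogeneous network, whatever its degree. If $k\ge k_0$ and $|h|\le j/4$, then every optimal price satisfies $j/10\le p^*\le2j$, and at this price
\begin{equation}
M_p\,M_a\ \ge\ e^{\gamma k}.
\label{eq:unif1}
\end{equation}
If moreover the distribution is logistic and the network is unimodular, then
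\begin{equation}
M_p\,M_a\ \ge\ \frac{e^{\beta k}}{60\,(\beta k)^2}.
\label{eq:unif2}
\end{equation}
\end{theorem}

\subsection{Main steps of the analysis}
\label{sec:steps}
Theorem \ref{th:main} rests on two lemmas. The first collects the consequences of optimality.

\begin{lemma}
\label{lem:opt}
At any local maximum $p>0$ of the profit,
\begin{equation}
\theta\le\frac1{\kappa p},\qquad M_p\ge\frac{\eta}{p\,\tau},\qquad
M_a\ge\frac{\theta}{a_0}\Bigl(1-\frac{z}{\kappa p}\Bigr).
\label{eq:opt}
\end{equation}
\end{lemma}

The bound on $M_p$ is the usual first order condition. The bound on $M_a$ is the substantial one. The ratio $\theta/a_0$ is the average number of refusals per existing seed, and the lemma says that one more seed costs nearly as much. One cannot take this for granted, because a cascade that sustains itself is insensitive to extra seeds. The differential inequality of Section \ref{app:diff} shows that such a cascade would make the demand too steep for the price to be optimal.

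The second lemma says that marginal customers are rare.

\begin{lemma}
\label{lem:marginal}
At every price, $a_0\,\tau/\theta\le\psi$.
\end{lemma}

The lemmas are proved in Sections \ref{app:opt} and \ref{app:marginal}, and Theorem \ref{th:uniform} in Section \ref{app:uniform}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Multiply the last two bounds of (\ref{eq:opt}), and use $\eta\ge1-1/(\kappa p)$ and Lemma \ref{lem:marginal}. The unknown quantities $\theta$ and $\tau$ drop out, leaving (\ref{eq:main}).

For suitable $B,c>0$ we have $f(x)\le Be^{-c|x|}$, $F(x)\le Be^{cx}$ and $1-F(x)\le Be^{-cx}$ for all $x$. Both $f_0(1-a_1)$ and $a_0f_1$ are then at most $B^2e^{cw}e^{-c(w+k)}$, whence $\psi\le3B^2e^{-ck}$.

For the Gaussian, $a_0f_1\le(2\pi)^{-1/2}e^{-k^2/4}$. This is clear if $w>0$, and otherwise follows from $F(w)\le e^{-w^2/2}$ and $w^2+(w+k)^2\ge k^2/2$. By symmetry $f_0(1-a_1)$ obeys the same bound.

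For the logistic we have the identity
\begin{equation}
a_0(1-a_1)=e^{-\beta k}a_1(1-a_0),
\label{eq:odds}
\end{equation}
and therefore
\begin{equation}
\psi=\beta a_0(1-a_1)\,\frac{1-a_0+2a_1}{1+a_1}\le\frac32\,\beta\,a_1e^{-\beta k}.
\label{eq:psilog}
\end{equation}
Since $a_1\le1$, this gives (\ref{eq:logistic}).
\end{proof}

\section{Two Solvable Markets}
\label{sec:examples}
In this section the distribution is logistic, $h$ and the network are fixed, and $k\to\infty$. The multipliers are taken at an optimal price $p^*$. The proofs, in Section \ref{app:trees}, start from the recursion of Dhar, Shukla and Sethna \cite{DSS}.

\subsection{Pricing on the chain -- The best constant}

\begin{theorem}
\label{th:chain}
On the chain $\mathbb{Z}$, with a logistic IWP and fixed $h$, as $k\to\infty$,
\begin{equation}
p^*\sim\frac32\,k,\qquad M_p\,M_a\sim\frac23\,\frac{e^{\beta k}}{\beta p^*}.
\end{equation}
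\end{theorem}

Thus (\ref{eq:logistic}) is asymptotically an equality, and its constant $2/3$ cannot be increased. The bound (\ref{eq:unif2}) is optimal up to a factor of order $k$.

\subsection{Pricing on the Bethe lattice -- An exponentially small margin}

\begin{theorem}
\label{th:tree}
Consider the regular tree of fixed degree $z\ge4$, with a logistic IWP and fixed $h$, as $k\to\infty$. There is a price $p_U\sim(z-1)k$ at which the demand collapses: $\eta(p_U)\to1$, while $\sup_{p>p_U}\eta(p)\to0$. The optimal price satisfies
\begin{equation}
p_U-p^*\sim\frac{\sqrt{z(z-1)}}{z-2}\,\sqrt{\frac{k}{\beta}}\;e^{-\beta k/2},
\label{eq:treegap}
\end{equation}
\begin{equation}
M_p\sim\sqrt{\frac{z-1}{z}}\;\frac{e^{\beta k/2}}{\sqrt{\beta k}},\qquad
M_a\sim\sqrt{\frac{z}{z-1}}\;\frac{e^{\beta k/2}}{\sqrt{\beta k}}.
\label{eq:treemult}
\end{equation}
At the price $p^*$ the demand tends to $1$. It tends to $0$ instead if a fraction $t=\beta k\,e^{-\beta k}$ of the customers is withdrawn, or if the customers select the smallest equilibrium.
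\end{theorem}

Both parts of the curse of coordination are present here, and the constant margin (\ref{eq:mfgap}) has become exponentially small.

The example also settles the exponential rate of the larger multiplier. Take the logistic distribution with $h=0$. By (\ref{eq:unif2}) and (\ref{eq:treemult}), the infimum of $\max(M_p,M_a)$ at an optimal price, over all unimodular homogeneous networks with coupling $k$ per link, is $e^{\beta k/2+O(\ln k)}$.

\section{Discussion: why the seller selects a fragile state}
\label{sec:discussion}
The seller keeps raising the price until the demand falls at the rate $\eta/p$. With strong ties, the IWP that makes a customer marginal among buying neighbours differs by $k$ from the one that makes him marginal after one neighbour has left. These two values cannot both be typical. Unless each seed already causes many refusals, there are very few marginal customers, and the required slope can only come from large avalanches. Inequality (\ref{eq:main}) expresses this alternative. In the fully connected market the two values coincide, and the mechanism is absent.

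The effect is visible at moderate couplings. Take a logistic IWP with $j=20$ and $h=0$. In the fully connected market $M_pM_a\approx4.5$ at the optimum. On the square lattice, (\ref{eq:logistic}) gives $M_pM_a>130$ at any local maximum with $4\le p\le20$. Nor is the effect due to the infinite volume limit: Section \ref{app:finite} extends Theorem \ref{th:main} to large finite networks such as tori.

The general theorems have two limitations. They do not say which of the two multipliers is large. They also do not assert that a collapse is near, and they could not, since on the chain the demand is a smooth function of the price. This is why we have measured fragility by multipliers.

\section{Conclusion}
\label{sec:conclusion}
The fragility of the optimal price remains bounded at strong coupling in the fully connected market of \cite{GNPS}. On homogeneous networks, under the assumptions of Theorem \ref{th:uniform}, it is at least exponential in the coupling per link. For the logistic distribution we have identified the best exponent and the best constant in (\ref{eq:logistic}), and on Bethe lattices of degree at least $4$ the asymptotic distance to the collapse.

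Several questions remain. We do not know whether $M_p$ alone must diverge on every homogeneous network. A factor of order $k$ separates (\ref{eq:unif2}) from the examples. It would also be interesting to treat fat tails, for which $\kappa=0$, and networks whose customers occupy inequivalent positions.

\clearpage
\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendices}

\subsection{Two differential inequalities}
\label{app:diff}
We use the following case of \cite[Theorem 3.1]{OSSS}. Let $g$ be a $\{0,1\}$-valued function of finitely many independent variables $X_e$, each taking finitely many values. Suppose that an algorithm determines $g$ by reading variables one at a time, each choice depending on the values already seen, and that it reads $X_e$ with probability $\lambda_e$. Then
\begin{equation}
\Var\,g\le\sum_e\lambda_e\,\EE[\Var_{X_e}\,g],
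\label{eq:osss}
\end{equation}
where $\Var_{X_e}$ is the variance over $X_e$ with the other variables fixed.

For a finite set $\Lambda\ni o$, let $R_\Lambda$ be the set of refusals when all customers outside $\Lambda$ are forced to buy. Put $g=\one\{o\in R_\Lambda\}$ and $\theta_\Lambda(p,t)=\EE g$. This function is continuously differentiable, and nondecreasing in $p$ and $t$. Every refusal occurs after finitely many rounds, so $\theta_\Lambda\uparrow\theta$ as $\Lambda\uparrow V$. We prove that
\begin{align}
\theta_\Lambda(1-\theta_\Lambda)&\le\frac1\kappa\,\partial_p\theta_\Lambda &&(t=0),
\label{eq:diff1}\\
\theta_\Lambda(1-\theta_\Lambda)&\le(a_0+t)\,\partial_t\theta_\Lambda+\frac{z\,\theta(p,t)}{\kappa}\,\partial_p\theta_\Lambda &&(0\le t<1).
\label{eq:diff2}
\end{align}

In this subsection $m_i$ refers to the system in $\Lambda$, and thresholds larger than $z$ are replaced by $z+1$. Let $\Delta_i$ be the indicator of $o\in R_\Lambda^{i,+}\setminus R_\Lambda^{i,-}$. By (\ref{eq:cavity}),
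\begin{equation}
g=\one\{o\in R_\Lambda^{i,-}\}+\Delta_i\,\one\{T_i\le m_i\},
\label{eq:g}
\end{equation}
and only the last indicator depends on $T_i$. Since $\PP(T_i>m)=(1-t)(1-a_m)$ for $m\le z$, the product rule gives
\begin{equation}
\partial_t\theta_\Lambda=\sum_{i\in\Lambda}\EE[\Delta_i(1-a_{m_i})],\qquad
\partial_p\theta_\Lambda=(1-t)\sum_{i\in\Lambda}\EE[\Delta_if_{m_i}].
\label{eq:russo}
\end{equation}
At $t=0$, (\ref{eq:g}) and (\ref{eq:kappa}) give $\Var_{T_i}g=\Delta_ia_{m_i}(1-a_{m_i})\le\Delta_if_{m_i}/\kappa$. So (\ref{eq:diff1}) follows from (\ref{eq:osss}), applied to the algorithm that reads all the $T_i$.

For (\ref{eq:diff2}) we split each threshold into two independent variables, $T_i=(1-\xi_i)U_i$. The seed indicator $\xi_i$ has mean $\alpha\equiv1-(1-t)(1-a_0)\le a_0+t$. The variable $U_i\in\{1,\dots,z+1\}$ has $\PP(U_i>m)=r_m\equiv(1-a_m)/(1-a_0)$ for $0\le m\le z$. Note that $(1-\alpha)r_m=(1-t)(1-a_m)$ and $1-r_m\le a_m$. Hence, by (\ref{eq:g}),
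\begin{align*}
\EE[\Var_{\xi_i}g]&=\alpha(1-\alpha)\,\EE[\Delta_ir_{m_i}]\le(a_0+t)\,\EE[\Delta_i(1-a_{m_i})],\\
\EE[\Var_{U_i}g]&=(1-\alpha)\,\EE[\Delta_ir_{m_i}(1-r_{m_i})]\le\frac{1-t}{\kappa}\,\EE[\Delta_if_{m_i}].
\end{align*}
The algorithm first reads all the $\xi_i$. It then runs the cascade, reading $U_i$ only when some neighbour of $i$ has been found to refuse. This determines $R_\Lambda$. By transitivity each customer lies in $R_\Lambda$ with probability at most $\theta(p,t)$, so $U_i$ is read with probability at most $z\,\theta(p,t)$. Now (\ref{eq:osss}) and (\ref{eq:russo}) give (\ref{eq:diff2}).

\subsection{Consequences of optimality: proof of Lemma \ref{lem:opt}}
\label{app:opt}
Let $\theta$, $\eta$ and $a_0$ denote the values at the local maximum $p$, with $t=0$. For small $s>0$ the inequalities $\Pi(p\pm s)\le\Pi(p)$ give
\begin{equation}
\theta(p+s)-\theta\ge\frac{s\,\eta}{p+s},\qquad 0\le\theta-\theta(p-s)\le\frac{s\,\eta}{p-s}.
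\label{eq:foc}
\end{equation}
The first of these yields $M_p\ge\eta/(p\tau)$.

Integrate (\ref{eq:diff1}) over $[p-s,p]$ and let $\Lambda\uparrow V$. This gives $\kappa s\,\theta(p-s)\,\eta\le\theta-\theta(p-s)$. Using (\ref{eq:foc}) and letting $s\downarrow0$, we obtain $\kappa\theta\le1/p$.

For the last bound we may suppose $M_a<\infty$. Then $\bar\theta\equiv\theta(p,t)$, which is monotone in $t$, tends to $\theta$ as $t\downarrow0$. Fix a small $t>0$ and put
\[
\ell=\frac{t}{a_0+t},\qquad s=\frac{z\bar\theta}{\kappa}\,\ell .
\]
Travel along the segment from $(p-s,0)$ to $(p,t)$ with the constant velocity $(z\bar\theta/\kappa,\,a_0+t)$, which takes a time $\ell$. On this segment the two coefficients in (\ref{eq:diff2}) are at most the corresponding components of the velocity, and both partial derivatives are nonnegative. Thus $\theta_\Lambda$ grows at a rate at least $\theta_\Lambda(1-\theta_\Lambda)$, and
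\[
\theta_\Lambda(p,t)-\theta_\Lambda(p-s,0)\ge\ell\,\theta_\Lambda(p-s,0)\,(1-\bar\theta).
\]
Letting $\Lambda\uparrow V$ and using (\ref{eq:foc}),
\[
\bar\theta-\theta\ge\ell\,\theta(p-s)\,(1-\bar\theta)-\frac{s\,\eta}{p-s}.
\]
Divide by $\eta t$ and let $t\downarrow0$. The right hand side tends to $\theta/a_0-z\theta/(\kappa a_0p)$, as required.

\subsection{Marginal customers: proof of Lemma \ref{lem:marginal}}
\label{app:marginal}
The network contains arbitrarily long self-avoiding paths. By transitivity they can be centred at $o$, and by compactness there is a doubly infinite one through $o$. On each of its halves, walk away from $o$ to the first customer whose threshold is not $1$. This customer is a seed with probability $y=a_0/(a_0+1-a_1)$, independently for the two halves. When this happens, the neighbour of $o$ on that half belongs to $R^{o,-}$. Hence $\nu_0\le(1-y)^2$. Since $1/(1-y)=1+a_0/(1-a_1)$, we get
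\begin{equation}
1-\nu_0\ge\frac{2a_0}{1-a_1}\,\nu_0 .
\label{eq:arms}
\end{equation}
By (\ref{eq:tau}), $\theta\ge\nu_0a_0+(1-\nu_0)a_1$. With (\ref{eq:arms}) this gives
\[
\rho\equiv\frac{\nu_0a_0}{\theta}\le\frac{1-a_1}{1+a_1}.
\]
Now $\tau/\theta$ is the average of the ratios $f_m/a_m$ with weights $\nu_ma_m/\theta$. These ratios are nonincreasing in $m$, because $F$ is log-concave. Therefore
\begin{equation}
\frac{\tau}{\theta}\le\frac{f_1}{a_1}+\rho\Bigl(\frac{f_0}{a_0}-\frac{f_1}{a_1}\Bigr)
\le\frac{1-a_1}{1+a_1}\,\frac{f_0}{a_0}+\frac{2f_1}{1+a_1}=\frac{\psi}{a_0}.
\label{eq:average}
\end{equation}

\subsection{Bounds independent of the degree: proof of Theorem \ref{th:uniform}}
\label{app:uniform}
In this subsection, ``large $k$'' means larger than a constant that depends only on $f$.

\subsubsection{Location of the optimal price}
\label{app:price}
The demand $\eta=\inf_\Lambda(1-\theta_\Lambda)$ is upper semicontinuous, and $0<\Pi(p)\le p\,(1-a_0)$, which vanishes as $p\to0$ and as $p\to\infty$. So an optimal price exists for all $h$ and $j$.

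We bound it from below by counting links, as in \cite{Morris}. Suppose $o\in R_\Lambda$, and let $W$ be the connected component of $o$ in $R_\Lambda$. Each $i\in W$ has $x_i<w+kd_i$, where $d_i$ counts its neighbours that refused in an earlier round. These neighbours lie in $W$, and each link is counted at most once, so $\sum_Wd_i\le z|W|/2$. Hence $\sum_Wx_i<(w+j/2)|W|$.

Take $p=h+3j/8\ge j/8$, so that $w+j/2=-j/8$. At most $z^{2n}$ connected sets of size $n$ contain $o$, as one sees by walking around a spanning tree. Choose $\zeta>0$ with $\EE e^{-\zeta x_o}<\infty$. Then
\[
\theta\le\sum_{n\ge1}\bigl(z^2\,e^{-\zeta zk/8}\;\EE e^{-\zeta x_o}\bigr)^n\le\frac15
\]
for large $k$, uniformly in $z$. Thus $p^*\ge\Pi(p^*)\ge j/10$.

From now on all quantities are taken at $p^*$. Let $\bar x$ be a mode of $f$. By Lemma \ref{lem:opt}, $F(w)\le\theta\le10/(\kappa j)$. So for large $k$ we have $w+1\le\bar x$, and then $p^*=h+j+w\le2j$. Also $(z+1)/(\kappa p^*)\le1/2$ for large $k$. Theorem \ref{th:main} and Lemma \ref{lem:opt} now give
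\begin{equation}
M_pM_a\ge\frac{1}{4zk\,\psi},\qquad M_a\ge\frac{\theta}{2a_0},\qquad a_0\le\theta\le\frac1{z+1}.
\label{eq:three}
\end{equation}

\subsubsection{Log-concave distributions}
We first show that $\psi\le C'a_1e^{-c'k}$, with $C',c'>0$ depending only on $f$. If $a_1>1/2$ this follows from Theorem \ref{th:main}. Suppose $a_1\le1/2$. Since $a_0f_1\le a_1f_0$ we have $\psi\le f_0$, and since $w+1\le\bar x$ we have $f_0\le F(w+1)$. By (\ref{eq:kappa}) the slope of $\ln[F/(1-F)]$ is at least $\kappa$, so $F(w+1)\le2a_1e^{-\kappa(k-1)}$. This proves the claim, and (\ref{eq:three}) gives
\[
M_pM_a\ge\frac{e^{c'k}}{4C'k\;za_1}.
\]
On the other hand, $o$ refuses if $T_o\le1$ and some neighbour is a seed. As $za_0\le1$, this gives $\theta\ge a_1[1-(1-a_0)^z]\ge za_0a_1/2$, whence $M_pM_a\ge M_a\ge za_1/4$. The product of the two bounds is $(M_pM_a)^2\ge e^{c'k}/(16C'k)$. This implies (\ref{eq:unif1}) for large $k$, with $\gamma=c'/3$.

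\subsubsection{The logistic distribution on unimodular networks}
By (\ref{eq:psilog}) and (\ref{eq:three}), $M_pM_a\ge e^{\beta k}/(6\beta k\,za_1)$. To obtain (\ref{eq:unif2}) it is enough to prove $za_1\le10\beta k$. We do so by comparison with bond percolation.

{\it Comparison.} Put $q=(a_1-a_0)/(1-a_0)$. Log-concavity of $1-F$ gives $\PP(T_i>m\mid T_i\ge1)\le(1-q)^m$. So $\theta$ can only decrease if the threshold of each non-seed is replaced by the time of the first success in a sequence of coin tosses of bias $q$. With these thresholds, grow $R_\Lambda$ from the seeds as follows. Examine, once each, the links from the current set to a customer of $\Lambda$ outside it, and toss that customer's next coin. Every link uses a fresh coin, so this is also the exploration of the clusters of the seeds in bond percolation of parameter $q$ (compare \cite{KKT}). Let $\Cl$ be the percolation cluster of $o$, with $1/|\Cl|=0$ if it is infinite. Letting $\Lambda\uparrow V$, and using $(1-a_0)^N\le1/(1+Na_0)$ and Jensen's inequality,
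\begin{equation}
\theta\ge\EE\bigl[1-(1-a_0)^{|\Cl|}\bigr]\ge\frac{a_0}{a_0+\EE[1/|\Cl|]}.
\label{eq:bond}
\end{equation}

{\it Every finite nonempty set has at least $z$ boundary links.} This is Mader's argument \cite{Mader}. Among the finite nonempty sets with the fewest boundary links, let $W$ be a smallest one. Let $W'$ be an image of $W$ under an automorphism, and suppose that it meets $W$. The inequality $|\partial(W\cap W')|+|\partial(W\cup W')|\le|\partial W|+|\partial W'|$ forces $W'=W$. By transitivity, all vertices of $W$ therefore have the same number $d\ge1$ of neighbours outside $W$. Hence $|\partial W|=d\,|W|\ge d+|W|-1\ge z$.

{\it Growth of the clusters.} Let $n=\lfloor zq\rfloor$. Percolation of parameter $q$ dominates the union of $n$ independent percolations of parameter $1/z$. We add these one at a time, as is done for finite networks in \cite{Alon}. Let $\Cl_0\subset\Cl_1$ be the clusters of $o$ before and after one addition. Given a finite $\Cl_0$, the probability that $\Cl_1=\Cl_0$ is at most $(1-1/z)^z\le1/2$. Consider a finite new cluster made of at least two old ones. Let each of its vertices spread evenly over it a mass equal to the inverse size of its own old cluster. Each vertex then receives at least twice the inverse size of the new cluster. Mass transport gives
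\[
\EE\bigl[\one\{\Cl_1\ne\Cl_0\}/|\Cl_1|\bigr]\le\tfrac12\,\EE\bigl[\one\{\Cl_1\ne\Cl_0\}/|\Cl_0|\bigr].
\]
It follows that $\EE[1/|\Cl_1|]\le\frac34\,\EE[1/|\Cl_0|]$, and so $\EE[1/|\Cl|]\le(3/4)^n$.

{\it End of the proof.} By (\ref{eq:bond}) and (\ref{eq:three}), $a_0(4/3)^n\le\theta/(1-\theta)\le1/z$. If $n\ge1$, then $a_1\ge q\ge1/z$, and (\ref{eq:odds}) gives $a_0\ge e^{-\beta k}/z$. So in all cases $(4/3)^n\le e^{\beta k}$, and $n\le4\beta k$. Finally, (\ref{eq:odds}) also gives $q=a_1(1-e^{-\beta k})\ge a_1/2$ for large $k$. Thus $za_1\le2(n+1)\le10\beta k$.

\subsection{Regular trees: details}
\label{app:trees}
Put $b=z-1$, and let $y$ be the probability that a given neighbour of $o$ lies in $R^{o,-}$. The branches at $o$ are independent, so $\nu_m=\binom zmy^m(1-y)^{z-m}$. As in \cite{DSS}, $y$ is the smallest root in $[0,1]$ of
\begin{equation}
y=\sum_{m=0}^b\binom bm\,y^m(1-y)^{b-m}\,a_m .
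\label{eq:rec}
\end{equation}
Indeed, by (\ref{eq:cavity}), the corresponding probabilities in balls of growing radius are the iterates from $0$ of the right hand side, which is continuous and increasing in $y$. Under attrition $a_m$ is replaced by $a_m+t(1-a_m)$. From (\ref{eq:tau}) and (\ref{eq:rec}) we have
\begin{equation}
y\le\theta\le a_0+zy,\qquad
\frac{\partial\theta}{\partial y}=z\sum_{m=0}^b\binom bm y^m(1-y)^{b-m}(a_{m+1}-a_m),
\label{eq:thetay}
\end{equation}
where the derivative is taken at fixed $a_m$. We write $v=y/(1-y)$.

\subsubsection{The chain: proof of Theorem \ref{th:chain}}
For $b=1$, equation (\ref{eq:rec}) gives
\begin{equation}
v=\frac{a_0+t(1-a_0)}{(1-t)(1-a_1)},
\label{eq:vchain}
\end{equation}
so the demand is smooth. At $t=0$ and $w=-k/2-\sqrt k$, both $a_0$ and $v$ tend to $0$. Hence $p^*\ge\Pi(p^*)\ge(3/2-o(1))k$. At $p^*$, Lemma \ref{lem:opt} gives $y\le\theta\to0$. So $a_0<1-a_1$, which means $w<-k/2$. It follows that $p^*\sim3k/2$ and $w=-k/2+o(k)$, and therefore $a_0\to0$ and $a_1\to1$.

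Using $y(1-a_1)=(1-y)a_0$ we find
\[
\tau=\beta\bigl[(1-y)^2a_0(1-a_0)+2y(1-y)a_1(1-a_1)+y^2a_2(1-a_2)\bigr]\sim3\beta a_0 .
\]
The first order condition then gives $M_p=\eta/(p^*\tau)\sim1/(3\beta p^*a_0)$. By (\ref{eq:vchain}), $\partial_tv=1/(1-a_1)\to\infty$ at $t=0$, and by (\ref{eq:thetay}), $\partial\theta/\partial y\to2$. Thus $M_a\sim2/(1-a_1)$. Since $a_0(1-a_1)\sim e^{-\beta k}$ by (\ref{eq:odds}), the theorem follows.

\subsubsection{The Bethe lattice: proof of Theorem \ref{th:tree}}
Now $b\ge3$. We measure the price by $u=w+k$, so that $a_1=F(u)$ and $p=h+bk+u$. Define $u_c$ by $F(u_c)=1/b$, and put
\[
f_c=f(u_c)=\frac{\beta(b-1)}{b^2},\qquad \epsilon=\frac{e^{-\beta k}}{b-1},\qquad \delta=1-b\,F(u).
\]
Uniformly for $u$ in $I=[u_c-1,u_c+1]$, the quantities $a_0$ and $f_0$, as well as $1-a_m$ and $f_m$ for $m\ge2$, are $O(\epsilon)$. If $u\to u_c$, then $a_0\sim\epsilon$ and $\delta\sim bf_c(u_c-u)$.

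Dividing (\ref{eq:rec}) by $(1-y)^b$, we see that $v=v(u)$ is the smallest positive root of
\begin{equation}
Q(v,u)\equiv\sum_{m=0}^b\binom bma_mv^m-v(1+v)^{b-1}=a_0-\delta v+\sum_{m=2}^bc_mv^m,
\end{equation}
where $c_m=\binom{b-1}{m}+O(\epsilon)$ on $I$. The function $Q$ is strictly increasing in $u$, so $v(u)$ is nondecreasing. Subscripts of $Q$ will denote partial derivatives.

{\it The collapse.} Fix $L\ge1$. Since $2c_2\to(b-1)(b-2)\ge2$, we have $Q_{vv}\ge1$ on $[0,L]\times I$ for large $k$. Suppose that $u\in I$ and $v(u)\le L$. At the smallest root $Q_v\le0$. Taylor's formula about this root, and then about $0$, gives
\begin{equation}
v(u)\le\sqrt{2a_0},\qquad \delta\,v(u)\ge a_0 .
\label{eq:small}
\end{equation}
In particular $\delta>0$, so $v(u_c)>L$. Conversely, $Q(\sqrt{a_0},u)\le0$ as soon as $\delta$ exceeds a suitable constant times $\sqrt\epsilon$. Hence $u_U\equiv\max\{u:v(u)\le1\}$ satisfies $0<u_c-u_U=O(\sqrt\epsilon)$. The maximum exists because the condition $\min_{0\le v\le1}Q(v,u)\le0$ is closed.

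Let $p_U=h+bk+u_U$. By (\ref{eq:small}) and (\ref{eq:thetay}), $\theta(p_U)=O(\sqrt\epsilon)$. For $u>u_U$ we have $v(u)>1$, hence $v(u)>L$ by (\ref{eq:small}) and monotonicity, and so $\eta\le1/(1+L)$. As $L$ is arbitrary, $\sup_{p>p_U}\eta(p)\to0$.

{\it Position of the optimum.} Prices in $(p_U,2j]$ earn $o(k)$, and $p^*\le2j$ by Theorem \ref{th:uniform}. Therefore $p_U\ge p^*\ge\Pi(p_U)=p_U-O(k\sqrt\epsilon)$. At $p^*$ we thus have $\delta=O(k\sqrt\epsilon)$ and $a_0\sim\epsilon$, while (\ref{eq:small}) gives $v\to0$ and $\epsilon=o(v)$.

For $u<u_U$ in $I$ the root $v(u)$ is simple. Otherwise convexity would give $Q(\cdot,u)\ge0$ on $[0,1]$, and $Q(\cdot,u_U)$ would have no root there. At $u_U$ the root is double, since a simple root would persist beyond $u_U$. As $u\uparrow u_U$, $v(u)$ increases to a root of $Q(\cdot,u_U)$, which must be $v(u_U)$. Consequently $dv/du=Q_u/|Q_v|\to\infty$, and the profit is decreasing just to the left of $p_U$. Hence $p^*<p_U$, and $\partial_p\theta=\eta/p^*$ at $p^*$.

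{\it Asymptotics at the optimum.} Since $\epsilon=o(v)$, we have $Q_u\sim bf_cv$ and $\tau\sim zf_cv$. Also $\partial\theta/\partial y\to z/b$ and $|Q_v|\le\delta\to0$. Thus
\begin{equation}
\partial_p\theta=\tau+\frac{\partial\theta}{\partial y}\,(1-y)^2\,\frac{Q_u}{|Q_v|}\sim\frac{\tau}{|Q_v|}.
\label{eq:slope}
\end{equation}
The first order condition becomes $|Q_v|\sim p^*zf_cv$. As $p^*\to\infty$, this implies $v=o(\delta)$. Then $|Q_v|=\delta-O(v)\sim\delta$ and $a_0=\delta v-O(v^2)\sim\delta v$. Eliminating $v$,
\begin{equation}
\delta^2\sim p^*zf_c\,\epsilon\sim\frac zb\,\beta k\,e^{-\beta k}.
\label{eq:delta}
\end{equation}
In particular $\sqrt\epsilon=o(\delta)$, so $p_U-p^*\sim\delta/(bf_c)$, which is (\ref{eq:treegap}). By (\ref{eq:slope}), $M_p\sim1/\delta$. Attrition adds $t\sum_m\binom bm(1-a_m)v^m$ to $Q$, and this sum tends to $1$ at the root. Hence $\partial_tv\sim1/\delta$ and $M_a\sim z/(b\delta)$. This proves (\ref{eq:treemult}).

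{\it Loss of the market.} At $p^*$, with attrition $t$, the polynomial is at least
\[
t(1-a_0)-\delta v+v^2/2\ \ge\ t(1-a_0)-\delta^2/2
\]
on $[0,L]$. For $t=\beta ke^{-\beta k}$ this is positive for large $k$, by (\ref{eq:delta}) and $z/(2b)\le2/3$. The smallest root then exceeds $L$, and the demand tends to $0$.

Finally, the smallest equilibrium is obtained by letting purchases spread from the state in which nobody buys. It is described by the analogue of (\ref{eq:rec}) for buyers. A customer with at most $z-2$ buying neighbours buys only if $x_i\ge w+2k$, which has probability $1-a_2=O(\epsilon)$ at $p^*$. The right hand side of that recursion is therefore at most $1-a_2+y^b$, and its iterates from $0$ stay below $2(1-a_2)$ for large $k$. The corresponding demand is at most $1-a_2+z\,[2(1-a_2)]^b=O(\epsilon)$.

\end{document}
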